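# A Short Convergence Proof for Time-Varying Multi-Objective Optimisation over Switching Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the main convergence theorem of Li and Ding (2020) for distributed time-varying multi-objective optimisation. The graphs are undirected and connected, and the costs are convex with invertible Hessians. The signum gains dominate the differences between the rates of the tracked signals, measured along the solution. For as long as a solution exists, the estimates are exact after a fixed time $T$, and after $2T$ the agents agree and the weighted gradient decays exponentially. The proof follows a single cut of the network, across which every pair of states is separated by at least the value of a Lyapunov function. It needs no Laplacian eigenvalues or power-mean inequalities, and allows smaller gains. Convergence in distance to a Pareto trajectory follows if the weighted minimiser exists and has uniform curvature nearby. Two examples show why the theorem must be read in this way.**

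***Index Terms*—Consensus, fixed-time convergence, multi-objective optimisation, switching graphs, graph cuts.**

## I. Introduction

Networked agents often have to agree on one decision while their private objectives conflict and change with time. A standard approach minimises a weighted sum of the objectives (Miettinen, 2012). A central unit can follow the moving minimiser with a Newton flow (Su, 2009). Rahili and Ren (2017) distribute this flow by estimating its coefficients with the signum-based average tracking of Chen et al. (2012). Li and Ding (2020) add two power terms to obtain fixed-time estimates, and treat multi-objective problems over switching graphs. Their Theorem 1 is the subject of this paper.

The difficulty in that theorem lies in the fixed-time consensus of disturbed integrators. The proofs known to us for this type of protocol use the squared consensus error or its square root; see Li and Ding (2020, Lemma 2), Garg et al. (2020, Lemma 6) and Aldana-López et al. (2019, Theorem 6). They estimate the signum term against the disturbance, convert the power terms by power-mean and norm inequalities, pass to the algebraic connectivity, and invoke a fixed-time stability theorem such as that of Polyakov (2012). The range $\max_i z_i-\min_i z_i$ is a more elementary Lyapunov function (Cortés, 2008). It does not directly give a fixed time, because the neighbours of an extreme agent may be arbitrarily close to it.

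We use instead the largest normalised imbalance $W$ between a group of agents and the rest. Moving one agent out of a maximising group, or into it, shows that every member exceeds every non-member by at least $W$. A single edge leaving the group then supplies all the decrease that is needed.

Several ingredients have earlier sources. Lovász and Simonovits (1990) compare the sum of the $k$ largest entries of a vector with a concave curve in order to bound mixing times. Hendrickx and Tsitsiklis (2013) prove convergence of consensus systems through sums of sorted states. Up to a factor of two, $W$ is the dual total-variation norm of Ben-Ameur et al. (2013, Proposition 3), taken on the complete graph. Coraggio et al. (2019) express thresholds for signum gains through sparsest cuts. We are not aware of an earlier use of $W$ and this separation property to prove fixed-time consensus. The passage from consensus to optimisation follows Rahili and Ren (2017) and Li and Ding (2020).

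The contributions are the following. 1) The consensus analysis is reduced to two inequalities and one integration, and no external convergence result is used. 2) For $N$ agents on connected undirected graphs, the factor $(N-1)/2$ in the gain condition is lowered to $N/4$, and the settling-time bound is independent of the graphs and of the dimension. 3) The theorem is given a precise statement, containing every conclusion reached in the original proof. Examples show that its rate bounds must be taken along the solution, and that global existence and convergence in distance do not follow from its assumptions.

Section II sets out the problem, and Section III contains the proofs. Section IV gives the examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $|S|$ is the size of a set $S$. The functions $\mathrm{sign}(d)$ and $\mathrm{sig}(d)^p=\mathrm{sign}(d)|d|^p$ act entrywise. A dot denotes the total time derivative, and $\partial_t$ the derivative with the decision variable held fixed.

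## II. Problem Formulation

### A. Graph Theory

The agents form the set $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. At time $t$ they communicate over an undirected graph $\mathcal G^{\sigma(t)}$, in which agent $i$ has the neighbour set $\mathcal N_i^\sigma$. We use only one property of connected graphs: every nonempty proper subset of $\mathcal V$ has an edge to its complement.

### B. Problem Formulation

Agent $i$ holds a cost $f_i(z,t)$, with $z\in\mathbb R^n$. The multi-objective problem is

$$\min_{z\in\mathbb R^n}\ \{f_1(z,t),\dots,f_N(z,t)\}.\tag{1}$$

*Definition 1:* A point is a Pareto optimum of (1) at time $t$ if no other point makes one cost smaller without making another larger.

Fix weights $\omega_i\ge0$ with $\Omega=\sum_i\omega_i>0$, and let $F=\sum_i\omega_if_i$. With a local copy $x_i$ of the decision at each agent, the weighted problem is

$$\min\ \sum_{i=1}^N\omega_if_i(x_i,t)\quad\text{subject to}\quad x_1=\dots=x_N.\tag{2}$$

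It is equivalent to minimising $F(\cdot,t)$. The agents track the averages of the signals

$$g_i=\omega_i\nabla f_i(x_i(t),t),\quad \ell_i=\omega_i(\partial_t\nabla f_i)(x_i(t),t),\quad H_i=\omega_i\nabla^2f_i(x_i(t),t).\tag{3}$$

*Assumption 1:* The graph $\mathcal G^{\sigma(t)}$ is connected for every $t$.

*Assumption 2:* Each $f_i$ is twice differentiable in $(z,t)$ and strictly convex in $z$, and $\nabla^2f_i$ is invertible everywhere.

*Assumption 3:* Along the solution considered, the signals (3) are locally absolutely continuous. There are constants $\mu_1,\mu_2,\mu_3$ such that, for all $i,j$ and almost all $t$,

$$\|\dot g_i-\dot g_j\|\le\mu_1,\qquad\|\dot\ell_i-\dot\ell_j\|\le\mu_2,\qquad\|\dot H_i-\dot H_j\|\le\mu_3.$$

*Remark 1:* Li and Ding (2020) write these rates with the symbol $\partial/\partial t$. Their Lemma 3 applies their Lemma 2 to the signals (3), so their proof uses the total derivatives above. Garg et al. (2020, Assumption 4) state the corresponding condition with total derivatives. If the rates are read with $x_i$ held fixed, the theorem is false (Section IV-A). The dwell time assumed by Li and Ding is not needed here.

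*Lemma 1:* Under Assumption 2, a point $z$ with $\nabla F(z,t)=0$ is the unique minimiser of $F(\cdot,t)$ and a Pareto optimum of (1).

*Proof:* The first claim holds because $F(\cdot,t)$ is strictly convex. A point that is no worse than $z$ in every cost also minimises $F(\cdot,t)$, and so equals $z$. ■

## III. Algorithm and Convergence Analysis

### A. Consensus-Based Pareto Solution Searching

Let $\alpha,\beta,\gamma,\delta,\eta,\kappa,\tau>0$ and $0<p<1<q$. Write

$$\Psi_a(d)=\alpha\,\mathrm{sig}(d)^p+\beta\,\mathrm{sig}(d)^q+a\,\mathrm{sign}(d).$$

The algorithm of Li and Ding (2020) is

$$\dot\rho_i=\sum_{j\in\mathcal N_i^\sigma}\Psi_\gamma(\varrho_j-\varrho_i),\qquad\varrho_i=\rho_i+g_i,\tag{4a}$$

$$\dot\phi_i=\sum_{j\in\mathcal N_i^\sigma}\Psi_\delta(\varphi_j-\varphi_i),\qquad\varphi_i=\phi_i+\ell_i,\tag{4b}$$

$$\dot\xi_i=\sum_{j\in\mathcal N_i^\sigma}\Psi_\eta(\varsigma_j-\varsigma_i),\qquad\varsigma_i=\xi_i+H_i,\tag{4c}$$

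$$\dot x_i=\sum_{j\in\mathcal N_i^\sigma}\Psi_\kappa(x_j-x_i)-\varsigma_i^{-1}(\tau\varrho_i+\varphi_i),\tag{4d}$$

where $\rho_i$, $\phi_i$ and $\xi_i$ start at zero.

A *solution* on $[0,t_*)$, with $t_*\le\infty$, is a locally absolutely continuous trajectory along which the $\varsigma_i$ are invertible and (4) holds almost everywhere. On each edge, $\mathrm{sign}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends. For $C^2$ costs this includes all Filippov solutions. As in the original theorem, the analysis concerns a given solution.

*Assumption 4:* The gains satisfy $\gamma\ge N\mu_1/4$, $\delta\ge N\mu_2/4$ and $\eta\ge N\mu_3/4$.

Since $N/4\le(N-1)/2$, this is implied by the original Assumption 4. Define

$$h(d)=\alpha d^p+\beta d^q,\qquad T=\frac{N^2}{8}\left(\frac1{\alpha(1-p)}+\frac1{\beta(q-1)}\right).\tag{5}$$

*Lemma 2:* Let Assumption 1 hold, and let $z_1,\dots,z_N$ be real, locally absolutely continuous functions on $[t_0,t_*)$. Suppose that, for almost all $t$,

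$$\dot z_i=w_i-\sum_{j\in\mathcal N_i^\sigma}u_{ij},\qquad u_{ij}=-u_{ji},\qquad|w_i-w_j|\le\mu\quad\text{for all }i,j,\tag{6}$$

and that

$$u_{ij}\ge N\mu/4+h(z_i-z_j)\quad\text{on every edge with }z_i>z_j.\tag{7}$$

Then $z_1=\dots=z_N$ for $t_0+T\le t<t_*$.

*Proof:* Let $\bar z$ be the mean of the $z_i$, and put

$$e_S=\sum_{i\in S}(z_i-\bar z),\qquad b_k=\frac{k(N-k)}2\le\frac{N^2}8,\qquad W=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{e_S}{b_{|S|}}.$$

The function $W$ is locally absolutely continuous. Taking singletons shows that $W>0$ unless all $z_i$ agree, in which case $W=0$. Moreover, $e_S\le b_{|S|}W$ for every $S$, including $\emptyset$ and $\mathcal V$.

Fix a time at which $W>0$, all derivatives exist, and (6)–(7) hold. Let $S$ attain the maximum, and let $k=|S|$. For any $i\in S$ and $j\notin S$,

$$z_i-z_j=2e_S-e_{S\setminus\{i\}}-e_{S\cup\{j\}}\ \ge\ (2b_k-b_{k-1}-b_{k+1})W=W.\tag{8}$$

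The nonnegative function $b_kW-e_S$ vanishes at this time, so its derivative is zero. When (6) is summed over $S$, the edges inside $S$ cancel. At least one edge leaves $S$, and by (7) and (8) each such edge carries at least $N\mu/4+h(W)$. Hence

$$b_k\dot W=\dot e_S=\frac1N\sum_{i\in S,\,j\notin S}(w_i-w_j)-\sum_{i\in S,\ j\in\mathcal N_i^\sigma\setminus S}u_{ij}\ \le\ \frac{k(N-k)}N\mu-\frac{N\mu}4-h(W)\ \le\ -h(W).\tag{9}$$

Thus $\dot W\le-8h(W)/N^2$ almost everywhere on $\{W>0\}$. Where $W=0$, it is at a minimum, so $\dot W=0$ if the derivative exists. Therefore $W$ is nonincreasing. If $W(t_0+T)>0$, then $W>0$ on $[t_0,t_0+T]$, and

$$\frac{8T}{N^2}\le\int_{W(t_0+T)}^{W(t_0)}\frac{ds}{h(s)}<\int_0^1\frac{ds}{\alpha s^p}+\int_1^\infty\frac{ds}{\beta s^q}=\frac{8T}{N^2},$$

which is impossible. So $W=0$ from $t_0+T$ onwards. ■

*Theorem 1:* Consider a solution of (4) on $[0,t_*)$ for which Assumptions 1–4 hold. The following statements hold for $t<t_*$.

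(a) For $t\ge T$, the estimates $\varrho_i$, $\varphi_i$ and $\varsigma_i$ equal the network averages of $g_j$, $\ell_j$ and $H_j$, respectively.

(b) For $t\ge2T$, all $x_i(t)$ have a common value $x(t)$.

(c) For $t\ge2T$, the weighted gradient $g(t)=\sum_ig_i=\nabla F(x(t),t)$ satisfies

$$g(t)=e^{-\tau(t-2T)}g(2T).\tag{10}$$

Moreover, $x(t)$ solves (2) and is a Pareto optimum of (1) for the costs $f_i(z,t)-g(t)^Tz/\Omega$, whose perturbation decays by (10).

(d) Suppose also that $F(\cdot,t)$ has a minimiser $x^*(t)$ for every $t$, and that $\nabla^2F(z,t)\succeq mI$ whenever $\|z-x^*(t)\|\le R$, for constants $m,R>0$. Then $x^*(t)$ is a Pareto optimum of (1), and, for $t\ge2T$,

$$\min\{\|x(t)-x^*(t)\|,R\}\le\|g(t)\|/m.$$

In particular, if $t_*=\infty$, then $x_i(t)-x^*(t)\to0$ exponentially.

*Proof:* (a) Each scalar entry $z_i$ of $\varrho_i$ satisfies (6)–(7), with $w_i$ the corresponding entry of $\dot g_i$, $u_{ij}=\Psi_\gamma(z_i-z_j)$ and $\mu=\mu_1$. By Lemma 2, the $\varrho_i$ agree for $t\ge T$. The edge terms cancel in pairs, so $\sum_i\rho_i\equiv0$ and $\sum_i\varrho_i=\sum_ig_i$. The common value is therefore the average. The same argument applies to (4b) and (4c).

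(b) For $t\ge T$, the last term of (4d) is the same for all agents. Apply Lemma 2 to each entry of $x_i$, with $t_0=T$ and $\mu=0$.

(c) For $t\ge2T$, averaging (4d) over $i$ cancels the edge terms. By (a) and (b), what remains is

$$\nabla^2F(x,t)\,\dot x=-\tau\nabla F(x,t)-\partial_t\nabla F(x,t).$$

By the chain rule this says $\dot g=-\tau g$, which gives (10). The perturbed costs have the weighted sum $F(z,t)-g(t)^Tz$, whose gradient vanishes at $x(t)$. Lemma 1 applies to them.

(d) Lemma 1 shows that $x^*$ is a Pareto optimum. If $x\ne x^*$, let $\nu$ be the unit vector from $x^*$ towards $x$. The function $s\mapsto\nu^T\nabla F(x^*+s\nu,t)$ vanishes at $0$, is nondecreasing, and has slope at least $m$ on $[0,R]$. Its value at $s=\|x-x^*\|$ is $\nu^Tg\le\|g\|$. ■

*Remark 2:* The original proof establishes fixed-time estimation, fixed-time agreement and exponential decay of the weighted gradient. These are the sense in which the algorithm solves (2), and parts (a)–(c) recover all of them under a weaker gain condition. Part (d) is an addition, and its curvature hypothesis cannot be dropped (Section IV-B). The time $T$ does not depend on the initial state, although the constants in Assumption 3 may.

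*Remark 3:* Inequality (8) lets one edge account for all three terms of $\Psi_a$ at once. It also ensures that no edge across the cut is at the discontinuity of the signum. The graph enters only through the existence of that edge, so switching needs no separate treatment. Since the other edges are ignored, a spectral settling-time bound can be smaller than (5) on well-connected graphs.

*Remark 4:* For even $N$, the constant $N/4$ in Lemma 2 cannot be reduced. Take a path, with $u_{ij}=\Psi_\gamma(z_i-z_j)$, $w_i=\mu/2$ on its first half $S$, and $w_i=-\mu/2$ on the rest. At consensus the middle edge carries at most $\gamma$, so $\dot e_S\ge N\mu/4-\gamma$. Consensus cannot persist if $\gamma<N\mu/4$.

### B. Adaptive Consensus-Based Pareto Solution Searching

Li and Ding (2020) also replace $\gamma$ by edge gains $\gamma_{ij}=\gamma_{ji}$, which start at zero and obey

$$\dot\gamma_{ij}=\mathrm{sign}\Big(\max_{s\in[t-\epsilon,t],\ s\ge0}\|\varrho_j(s)-\varrho_i(s)\|\Big),\qquad\epsilon>0.\tag{11}$$

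The gains $\delta$ and $\eta$ are replaced in the same way, using $\varphi$ and $\varsigma$. We take these laws to run at all times on every edge that occurs in some graph of the family.

*Theorem 2:* Consider a solution of the adaptive algorithm on $[0,\infty)$ for which Assumptions 1–3 hold. There is a finite $t_0$, depending on the solution, such that the conclusions of Theorem 1 hold with $T$ and $2T$ replaced by $t_0+T$ and $t_0+2T$.

*Proof:* Each time at which $\varrho_i\ne\varrho_j$ starts an interval of length $\epsilon$ on which $\dot\gamma_{ij}=1$. So, on each edge, either $\varrho_i=\varrho_j$ for all large $t$, or $\gamma_{ij}$ increases to infinity. There are finitely many edges. Hence, after some $t_0$, every edge with $\varrho_i\ne\varrho_j$ has $\gamma_{ij}\ge N\mu_1/4$, which is all that (7) requires. Enlarge $t_0$ so that the same holds for the other two estimators, and repeat the proof of Theorem 1 from $t_0$. ■

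This gives the convergence asserted in Theorem 2 of Li and Ding (2020). We do not claim the uniform time stated in their Lemma 4. Signals that coincide until a late time leave the gains at zero, and agreement is lost when those signals separate.

### C. Pareto Solution Searching with Disconnected Graphs

*Corollary 1:* Let $\mathcal M$ be a connected component of $\mathcal G^{\sigma(t)}$ for every $t$, with at least two agents and at least one positive weight. Under their remaining assumptions, Theorems 1 and 2 hold for the agents of $\mathcal M$, with $N$ replaced by $|\mathcal M|$ and the weights outside $\mathcal M$ set to zero.

*Proof:* The equations on $\mathcal M$ involve no other agent, and Lemma 1 allows zero weights. ■

## IV. Examples

Both examples have $n=1$, two agents joined by an edge, and $\omega_1=\omega_2=1$.

### A. Partial Derivatives Do Not Suffice

Fix any positive gains. Let $K=4\kappa/\tau$, choose $c>2\Psi_\gamma(K+3)$, and take

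$$f_1=\tfrac32z^2-ctz,\qquad f_2=\tfrac12z^2-ctz.$$

With the decision variables held fixed, all three rate differences in Assumption 3 vanish. The gain condition would therefore hold under that reading. We show that no solution on $[0,\infty)$ has both $y=x_1-x_2\to0$ and $g=3x_1+x_2-2ct\to0$.

Suppose that one does. The signals $\ell_i$ and $H_i$ are constant, so the proof of Theorem 1(a) gives $\varphi_i=-c$ and $\varsigma_i=2$ for $t\ge T$. Put $v=\varrho_1-\varrho_2$ and $\tilde v=\rho_1-\rho_2+ct$. For $t\ge T$,

$$v-\tilde v=\tfrac12(g+3y),\qquad\dot{\tilde v}=c-2\Psi_\gamma(v),\qquad\dot y=-2\Psi_\kappa(y)-\tfrac\tau2v.$$

Eventually $|v-\tilde v|\le1$. From then on, $\dot{\tilde v}\ge c-2\Psi_\gamma(K+3)>0$ whenever $\tilde v\le K+2$. So, for all large $t$, we have $\tilde v\ge K+2$ and $v\ge K+1$. It follows that

$$\dot y\le2\kappa+o(1)-\tfrac\tau2(K+1)=-\tfrac\tau2+o(1),$$

which contradicts $y\to0$.

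### B. Convergence in Distance and Global Existence

Let $\lambda>0$ and $\theta(t)=t^2e^{-2\tau t}$, and take

$$f_{1,2}=e^z-e^{-\lambda t}z\pm\theta(t)z.$$

The weighted minimiser is $x^*(t)=-\lambda t$. Choose $\gamma>\sup|\dot\theta|$ and $\delta>\sup|\ddot\theta|$. Direct substitution shows that

$$x_1=x_2=\ln\big(e^{-\lambda t}-\tfrac12e^{-\tau t}\big),\qquad\rho_{1,2}=\mp\theta,\qquad\phi_{1,2}=\mp\dot\theta,\qquad\xi_{1,2}=0$$

is a solution for as long as the logarithm is defined. It satisfies Assumptions 1–4, as well as the original strict gain condition.

For $\lambda=\tau$, the solution is global and $g=-e^{-\tau t}\to0$, but $x(t)-x^*(t)\equiv-\ln2$. For large $t$, the Pareto set is the interval with endpoints $-\tau t+\ln(1\pm t^2e^{-\tau t})$. The distance from $x(t)$ to the whole Pareto set therefore tends to $\ln2$.

For $\lambda=2\tau$, the solution escapes to $-\infty$ at $t=(\ln2)/\tau$. Thus Assumptions 1–4 imply neither convergence in distance nor global existence.

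## V. Conclusion

The convergence theorem of Li and Ding (2020) has been proved by following one maximising cut. The separation inequality (8) and the flow balance (9) replace the quadratic and spectral estimates of earlier proofs. They also lower the gain threshold and cover the adaptive algorithm.

As in the original analysis, the results concern existing solutions and rely on rate bounds along them. It would be useful to find conditions on the costs alone that guarantee these bounds and keep the Hessian estimates invertible.
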